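\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Gevrey regularity and the limits of unique continuation\\ for a weakly degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study solutions of $u_t=(x^\alpha u_x)_x$, $0\le\alpha<1$, that are smooth in time and whose trace and conormal derivative at $x=0$ vanish on a compact set $E$ of times. If the trace is of Gevrey order $3$, the solution is zero at every accumulation point of $E$. The order $3$ is optimal. For every larger order there is a Cantor set of positive Hausdorff dimension on which, for any initial state, both data are cancelled by a Dirichlet control of that order with small uniform norm. For a sufficiently large finite order, the set can be taken of almost full measure. The results include the one-dimensional heat equation.

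\medskip\noindent
\textbf{Keywords:} degenerate parabolic equations; unique continuation; Gevrey classes; measurable sets; boundary control

\noindent
\textbf{AMS Subject Classification:} 35K65; 35B60; 26A33; 93B07
\end{abstract}

\section{Introduction}

Let $0\le\alpha<1$ and $Q=(0,1)\times(0,T)$. Our subject is the problem
\begin{equation}\label{pb}
\left\{
\begin{array}{ll}
Pu:=u_t-(x^\alpha u_x)_x=0 &\quad (x,t)\in Q\\
u(0,t)=g(t),\quad u(1,t)=0 &\quad t\in(0,T)\\
u(x,0)=u_0(x) &\quad x\in(0,1),
\end{array}\right.
\end{equation}
and the information about $u$ that is carried by its Cauchy data at the degenerate end.

Cannarsa, Tort and Yamamoto \cite[Theorem 3.1]{CTY} used a local Carleman estimate to show that a solution with homogeneous Dirichlet conditions is zero if
\begin{equation}\label{cd}
u(0,t)=(x^\alpha u_x)(0,t)=0
\end{equation}
for almost every $t$. They work with the adjoint operator, which amounts to reversing time, and they deduce that \eqref{pb} is approximately controllable. Null controllability was later proved by Gueye \cite{Gu}; see also \cite{CMV,MRR}.

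One may ask whether \eqref{cd} is needed at almost every time. If $g\equiv0$, the solution is analytic in time, so any set of times with an accumulation point in $(0,T)$ is enough. For the heat equation with homogeneous boundary conditions there are even observability inequalities from boundary sets of positive measure \cite{AEWZ}. These facts say nothing when \emph{both} conditions in \eqref{cd} are known only on a set $E$ with empty interior. Since \eqref{pb} is null controllable, the right question is then whether $u(\cdot,t)=0$ at the times of $E$, or at least at one of them.

The elliptic version of this question has a long history. For harmonic functions in the plane, uniqueness from boundary sets of positive length follows from the Luzin--Privalov theorem. In three or more variables it fails, by the work of Wolff \cite{W} and Bourgain and Wolff \cite{BW}. Examples that are smooth up to the boundary were obtained recently by Qin and Zhan, as reported in \cite{JT}. On the line, Beliaev and Havin \cite{BH} constructed a nonzero function that vanishes together with its Riesz potential on a set of positive length, and Izyurov \cite{Iz} made it H\"older continuous. We know of no published counterpart for a parabolic equation in one space dimension.

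Here we show that the answer for \eqref{pb} is governed by the Gevrey order of $g$.
\begin{itemize}
\item If $g$ is of order $3$, then $u(\cdot,t)=0$ at every accumulation point $t\in(0,T)$ of the set where \eqref{cd} holds (Theorem \ref{th:uc}). This goes beyond the order $2$ up to which the lateral Cauchy problem can be solved by power series.
\item For each order $\sigma>3$, \eqref{cd} can hold on a Cantor set of positive Hausdorff dimension while $u(\cdot,t)\neq0$ for all $t$.
\item For some finite order $\sigma_*$, independent of $\alpha$, the same can happen on a set of measure arbitrarily close to $T$.
\end{itemize}
In the last two statements the initial state is any nonzero element of $L^2(0,1)$, and the control is as small as we wish in the uniform norm (Theorem \ref{th:main} and Corollary \ref{cor}). We do not determine the least order for which sets of positive measure occur.

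The examples are built by successive corrections. This method goes back to Menshov and is the one used in \cite{W,BW,BH}; its combination with probabilistic arguments appears in \cite{AK,Iz}. Our correctors rely on causality. Up to a smoothing operator, the conormal derivative is a multiple of the one-sided derivative of $g$ of order
\begin{equation}\label{nu}
\nu=\frac{1-\alpha}{2-\alpha}.
\end{equation}
For this operator, an error can be multiplied by $e^{-\lambda}$ outside an interval of length $\delta$, at the price of a factor $e^{C\lambda/\sqrt\delta}$ inside it. The mean of the logarithm of the error therefore decreases when $\delta$ is small. The order $3$ has the same origin as the critical decay $e^{-\sqrt x}$ in the Stieltjes moment problem.

The material is arranged as follows. Section \ref{s2} contains the two constructions for the fractional derivative. Section \ref{s3} proves unique continuation at order $3$. Section \ref{s4} transfers the constructions to problem \eqref{pb}.

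\section{Prescribing a Gevrey function and its fractional derivative}\label{s2}

We write $g\in G^\sigma$ on an interval if $|g^{(k)}|\le C^{k+1}(k!)^\sigma$ there, for some $C$ and all $k\ge0$. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. In this section $\nu$ is any number in $(0,1)$ and functions may be complex valued. For $g\in C^1_b(\R)$, set
\begin{equation}\label{Dnu}
D^\nu g(t)=\frac1{\Gamma(-\nu)}\int_0^\infty\frac{g(t-s)-g(t)}{s^{1+\nu}}\,ds .
\end{equation}
This operator is bounded from $C_b^1(\R)$ to $C_b(\R)$ and has symbol $(i\omega)^\nu$. The data will belong to the Banach space $\mathcal F$ defined by the norm
\[
\|f\|_{\mathcal F}=\int_\R|\hat f(\omega)|\,e^{|\omega|^{2/5}}d\omega .
\]

\begin{lemma}\label{le:trunc}
Let $\tau_n\downarrow0$ with $\tau_n\le N^2\tau_{n+1}$, and let $\|f\|_{\mathcal F}\le1$. Define entire functions $f_n$ by $\hat f_n=\hat f\,\mathbf 1_{\{|\omega|\le\tau_n^{-3/2}\}}$. Then $f_n\to f$ uniformly on $\R$. If $\tau_0$ is small enough in terms of $N$, then
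\[
|f_0(z)|\le1\quad(|\Im z|\le4\tau_0),\qquad
|f_{n+1}(z)-f_n(z)|\le \exp(-\tau_{n+1}^{-1/2})\quad(|\Im z|\le4\tau_{n+1}).
\]
\end{lemma}

\begin{proof}
The convergence is clear. For small $\tau_0$ we have $4\tau_0|\omega|\le|\omega|^{2/5}$ when $|\omega|\le\tau_0^{-3/2}$, which gives the first bound. The second quantity is at most $\exp(4\tau_{n+1}^{-1/2}-\tau_n^{-3/5})$, and $\tau_n^{-3/5}\ge5\tau_{n+1}^{-1/2}$ for small $\tau_0$.
\end{proof}

We shall also use the following consequence of $e^X\ge X^k/k!$. For $c,\beta>0$ there is $C=C(c,\beta)$ such that
\begin{equation}\label{elem}
d^{-k}\exp\big(-c(\tau_0/d)^\beta\big)\le (C/\tau_0)^k(k!)^{1/\beta}\qquad(d>0,\ k\ge0).
\end{equation}

\subsection{Statement of the interpolation theorem}

\begin{theorem}\label{th:frac}
There is an absolute constant $\sigma_*<\infty$ with the following property. Let $0<\nu<1$, let $J$ be a compact interval of positive length, and let $\epsilon>0$. Suppose that
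\[
\text{(i) }\ \sigma>3,\qquad\text{or}\qquad\text{(ii) }\ \sigma=\sigma_*.
\]
Then there is $C>0$ such that, for every sufficiently small $\tau_0>0$, one can find a compact set $E\subset J$ and a linear map $\mathcal R:\mathcal F\to G^\sigma(\R)$ satisfying
\begin{gather}
\mathcal Rf=0\quad\text{and}\quad D^\nu\mathcal Rf=f\qquad\text{on }E,\label{R1}\\
\|(\mathcal Rf)^{(k)}\|_\infty\le C^{k+1}\tau_0^{\nu-k}(k!)^\sigma\|f\|_{\mathcal F}\qquad(k\ge0).\label{R2}
\end{gather}
In case (i), $E$ is a Cantor set of positive Hausdorff dimension. In case (ii), $|J\setminus E|<\epsilon$.
\end{theorem}

Every operation in the proof is linear in $f$, and no parameter depends on $f$. So we assume throughout that $\|f\|_{\mathcal F}\le1$.

\subsection{Proof of Theorem \ref{th:frac} in case (i)}

The first corrector cancels an analytic error just to the right of its own support.

\begin{lemma}\label{le:tip}
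Let $0<\rho<1/2$ and $\sigma_1>1$. There are $C,c,N_0>0$, depending only on $\rho,\sigma_1,\nu$, for which the following holds. Let $\lambda\ge1$ and $N\ge N_0$, and let $q$ be holomorphic in the unit disc with $|q|\le1$. Then there is $v\in C^\infty(\R)$, supported in $[-N/4,0]$ and linear in $q$, such that
\begin{equation}\label{T0}
|v^{(k)}(t)|\le NC^{k+1}(k!)^{\sigma_1}|t|^{-k}\exp(3\lambda-c\lambda|t|^{-\rho})\qquad(t<0,\ k\ge0).
\end{equation}
The restriction of $D^\nu v$ to $(0,\infty)$ extends to a holomorphic function $V$ on $\{\Re z>0\}$, and
\begin{align}
|V(z)-q(z)|&\le C\exp(3\lambda-c\lambda N^\rho)&&(\Re z>0,\ |z|\le3/N),\label{T1}\\
|V(z)|&\le C|z|^{-1-\nu}\exp(3\lambda-c\lambda N^\rho)&&(\Re z\ge N).\label{T2}
\end{align}
\end{lemma}

\begin{proof}
Take a smooth radial function $\chi$, compactly supported in the unit disc, with $\chi(\xi)=1$ for $|\xi|\le1/2$. For $\Re\xi>0$ put $q^*(\xi)=\chi(\xi)q(\xi^{1/\rho})$, $w(\xi)=e^{-\lambda(\xi+1/\xi)}$ and
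\[
H^*(\xi)=q^*(\xi)-\frac{w(\xi)}\pi\int_{\Re\zeta>0}\frac{\bar\partial q^*(\zeta)}{w(\zeta)(\xi-\zeta)}\,dm(\zeta),
\]
where $m$ is area measure. Then $H^*$ is holomorphic. The function $\bar\partial q^*$ is bounded and supported in $1/2\le|\zeta|\le1$, where $|1/w|\le e^{3\lambda}$. Hence $|H^*-q^*|\le Ce^{3\lambda}|w|$.

Fix $\theta\in(0,\pi/2)$ with $\rho(\pi+\theta)<\pi/2$. On the sector $|\arg z|\le\pi+\theta$ of the Riemann surface of the logarithm, $H(z)=H^*(z^\rho)$ satisfies
\begin{equation}\label{H}
|H(z)-\chi(|z|^\rho)q(z)|\le C\exp\big(3\lambda-c\lambda(|z|^\rho+|z|^{-\rho})\big).
\end{equation}
The subtracted term is single valued. So the jump $j(s)=(H(s-i0)-H(s+i0))/(2\pi i)$, $s<0$, extends holomorphically to $|\arg(-s)|<\theta$ and is bounded there by the right-hand side of \eqref{H}. Cauchy's formula gives $H(z)=\int_{-\infty}^0j(s)(z-s)^{-1}ds$ for $\Re z>0$. Set
\[
v_0(t)=\nu\,\Gamma(-\nu)\int_t^0(s-t)^{\nu-1}j(s)\,ds\quad(t<0),\qquad v_0(t)=0\quad(t\ge0).
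\]
Since $\nu\int_0^\infty r^{\nu-1}(\zeta+r)^{-1-\nu}dr=1/\zeta$ for $\Re\zeta>0$, Fubini's theorem yields
\begin{equation}\label{H2}
\frac1{\Gamma(-\nu)}\int_{-\infty}^0v_0(t)(z-t)^{-1-\nu}dt=H(z)\qquad(\Re z>0).
\end{equation}

We need two bounds for $v_0$. First, it extends holomorphically to $|\arg(-t)|<\theta$, with
\begin{equation}\label{v0a}
|v_0(t)|\le C|t|^\nu\exp(3\lambda-c\lambda|t|^{-\rho}).
\end{equation}
Second, $v_0(t)$ is a constant multiple of the difference of the two integrals $\int_0^\infty r^{\nu-1}H(t+r\pm i0)\,dr$. We rotate the paths to the rays $t\pm ir$ and use \eqref{H}. This gives
\begin{equation}\label{v0b}
|v_0(t)|\le C\exp(3\lambda-c\lambda|t|^\rho)\qquad(t\le-1).
\end{equation}

Now let $v(t)=\chi_1(t/N)v_0(t)$, where $\chi_1\in G^{\sigma_1}(\R)$ vanishes on $(-\infty,-1/4]$ and equals $1$ on $[-1/8,\infty)$. Cauchy's estimates and \eqref{v0a} give \eqref{T0}. The function $V$ is the left-hand side of \eqref{H2} with $v$ in place of $v_0$. So, by \eqref{v0b},
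\[
|V(z)-H(z)|\le C(1+|z|)^{-1-\nu}\exp(3\lambda-c\lambda N^\rho)\qquad(\Re z>0).
\]
Together with \eqref{H}, this proves \eqref{T1} and \eqref{T2}.
\end{proof}

Let $\sigma>3$. Choose $0<\beta<\beta_1<\rho<1/2$, $\sigma_1>1$ and an integer $p\ge1$ such that
\[
\sigma_1+1/\beta\le\sigma,\qquad\beta(1+1/p)\le\beta_1 .
\]
Let $N$ be large, and let $Z_0$ consist of the midpoint of $J$. We define scales $\tau_n$ and finite sets $Z_n$ by
\[
\begin{array}{lll}
\tau_{n+1}=\tau_n/N,& Z_{n+1}=Z_n+2\tau_n/N&\quad\text{if $p$ does not divide $n+1$},\\[2pt]
\tau_{n+1}=\tau_n/N^2,& Z_{n+1}=Z_n+\{\tfrac32,\tfrac52\}\,\tau_n/N&\quad\text{if $p$ divides $n+1$}.
\end{array}
\]
By induction, distinct points of $Z_n$ are at distance at least $N\tau_n$. Each disc $B(t',\tau_{n+1})$ with $t'\in Z_{n+1}$ lies in one of the discs
\[
B_{n,t}:=B(t+2\tau_n/N,\tau_n/N)\subset B(t,\tau_n),\qquad t\in Z_n .
\]
The set $E=\bigcap_n\bigcup_{t\in Z_n}[t-\tau_n,t+\tau_n]$ is a self-similar Cantor set of dimension $\log2/((p+1)\log N)$. It lies in $J$ for small $\tau_0$, and it does not meet any of the intervals $[t-N\tau_n/4,t]$, $t\in Z_n$.

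Put $L_n=6N^{\beta_1n}$ and $M=e^{6}$. For $\tau_0\le1/36$ we have
\begin{equation}\label{Ln1}
(\tau_0/\tau_n)^\beta\le L_n\le\tau_n^{-1/2}.
\end{equation}
We construct $g_n\in C_c^\infty(\R)$, vanishing on $E$, with the following property. For each $t\in Z_n$, the function $D^\nu g_n-f_n$ extends holomorphically from the real diameter to $B(t,\tau_n)$, and
\begin{equation}\label{ind1}
|D^\nu g_n-f_n|\le Me^{-L_n}\quad\text{on }B(t,\tau_n).
\end{equation}
By Lemma \ref{le:trunc} we may take $g_0=0$. Given $g_n$, apply Lemma \ref{le:tip} with $\lambda=L_n/6$ to the functions $q_t(z)=M^{-1}e^{L_n}(D^\nu g_n-f_n)(t+\tau_nz)$. Call the results $v_t$, and set
\[
g_{n+1}=g_n-Me^{-L_n}\tau_n^\nu\sum_{t\in Z_n}v_t\Big(\frac{\cdot-t}{\tau_n}\Big).
\]
This function vanishes on $E$.

Consider $D^\nu g_{n+1}-f_n$ on the real diameter of $B_{n,t}$. The terms with index $t'>t$ contribute nothing, because they are supported to the right of this diameter. The other terms extend to $B_{n,t}$. We use \eqref{T1} for the index $t$, and we sum \eqref{T2} over $t'<t$ using the separation of $Z_n$. On $B_{n,t}$ this gives
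\[
|D^\nu g_{n+1}-f_n|\le CM\exp(-cL_nN^\rho/6)\le\tfrac12Me^{-L_{n+1}} .
\]
The last inequality holds for all $n$ once $N$ is fixed large enough, since $\rho>\beta_1$. By Lemma \ref{le:trunc} and \eqref{Ln1}, $|f_{n+1}-f_n|\le e^{-L_{n+1}}$ on the discs of the next generation. This proves \eqref{ind1} for $n+1$.

The terms of $g_{n+1}-g_n$ have disjoint supports. By \eqref{Ln1}, $L_n(1+(\tau_n/d)^\rho)\ge(\tau_0/d)^\beta$ for all $d>0$. Hence \eqref{T0} and \eqref{elem} give
\[
\|(g_{n+1}-g_n)^{(k)}\|_\infty\le\tau_n^\nu C^{k+1}(k!)^{\sigma_1}\sup_{d>0}d^{-k}e^{-c(\tau_0/d)^\beta}\le\tau_n^\nu C^{k+1}\tau_0^{-k}(k!)^\sigma,
\]
with constants independent of $\tau_0$. Thus $\mathcal Rf=\lim g_n$ exists and satisfies \eqref{R2}. Letting $n\to\infty$ in \eqref{ind1} gives \eqref{R1}.\qed

\subsection{A corrector concentrated on a short interval}

For case (ii) we need cutoff functions that depend on a parameter $\mu\ge1$. As in \cite[Section 1.3]{Ho}, convolve the Heaviside function with all the densities $r_j^{-1}\mathbf 1_{[0,r_j]}$, where $r_j=\mu/(\mu+j)^2$, $j\ge1$. Since $\sum r_j\le1$, we obtain a nondecreasing function $\Theta_\mu$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with
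\begin{equation}\label{step}
|\Theta_\mu^{(k)}|\le\prod_{j\le k}\frac2{r_j}\le\Big(\frac{2(\mu+k)^2}{\mu}\Big)^k .
\end{equation}
We put $\varphi_\mu(\omega)=\Theta_\mu(2-|\omega|)$.

\begin{lemma}\label{le:decay}
Let $\Phi$ be supported in $[-2R,2R]$, with $|\Phi^{(k)}|\le\big(B(\mu+k)^2/(\mu R)\big)^k$ for all $k\ge0$. Let $S$ be holomorphic and bounded by $M$ within distance $R/B$ of the support of $\Phi$. Then the inverse Fourier transform of $\Phi S$ is bounded at each $z\in\mathbb C$ by
\[
RM\exp\Big(\mu+1+2R|\Im z|-\sqrt{\mu R|z|/(6B)}\Big).
\]
\end{lemma}

\begin{proof}
By Cauchy's estimates and Leibniz's rule, $|(\Phi S)^{(k)}|\le M\big(2B(\mu+k)^2/(\mu R)\big)^k$. Put $X=\sqrt{\mu R|z|/(6B)}$. After $k$ integrations by parts we obtain the bound $RMe^{2R|\Im z|}\big((\mu+k)^2/(3X^2)\big)^k$. Take $k=\lfloor X-\mu\rfloor$ if $X\ge\mu$, and $k=0$ otherwise.
\end{proof}

Call $q\in C^\infty(\R)$ \emph{$\lambda$-admissible} if it is supported in $[1,3]$ and $|q^{(k)}|\le(10\lambda)^k$ for $0\le k\le\lambda$. What matters in the next lemma is that the exponent $1/3$ in \eqref{AB2} is smaller than $1/2$.

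\begin{lemma}\label{le:AB}
There is an absolute constant $C_0$ with the following property. Let $0<|\kappa|<1$, let $\lambda$ be large in terms of $\kappa$, and let $q$ be $\lambda$-admissible. Then there are entire functions $\mathcal A,\mathcal B$, linear in $q$, such that
\begin{align}
|\mathcal A(i\omega)+(i\omega)^\kappa\mathcal B(i\omega)-\hat q(\omega)|&\le e^{-3\lambda}&&(\omega\in\R\setminus\{0\}),\label{AB1}\\
|\mathcal A(p)|+|\mathcal B(p)|&\le\exp(C_0K^{1/3}\lambda)&&(|p|\le3K\lambda,\ K\ge1),\label{AB2}\\
|\mathcal B(p)|&\le|p|\,e^{-3\lambda}&&(|p|\le\lambda/C_0).\label{AB3}
\end{align}
\end{lemma}

\begin{proof}
The even function $\psi(s)=|s|^{-4-2\kappa}q(s^{-2})$ is supported in $3^{-1/2}\le|s|\le1$. We claim that $|\psi^{(k)}|\le C(C\lambda)^k$ for $k\le\lambda$, with $C$ absolute. To compute $\psi^{(k)}(s_0)$ we may replace $q$ by its Taylor polynomial of degree $k$ at $s_0^{-2}$. This polynomial is bounded by $\exp(10\lambda|z-s_0^{-2}|)$, so Cauchy's estimate on the circle $|s-s_0|=k/(4\lambda)$ proves the claim.

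Define an even entire function $\Psi(s)=\sum_{j\ge0}\psi_js^{2j}$ by $\hat\Psi(\xi)=\varphi_\lambda(\xi/(C_1\lambda))\hat\psi(\xi)$. Let $\mathcal M(\varrho)=\max_{|s|\le\varrho}|\Psi(s)|$. Then $\mathcal M(\varrho)\le CC_1\lambda e^{2C_1\lambda\varrho}$. If the absolute constant $C_1$ is large enough, we also have, for large $\lambda$,
\begin{equation}\label{Psi}
\sup_\R|\Psi-\psi|\le e^{-5\lambda},\qquad\mathcal M(1/C_1)\le e^{-5\lambda},\qquad|\Psi(s)|\le e^{-5\lambda\sqrt s}\quad(s\ge2).
\end{equation}
The first bound follows from $|\hat\psi(\xi)|\le C(C\lambda/|\xi|)^{\lfloor\lambda\rfloor}$. For the other two, write $\Psi$ as a convolution with $\psi$ and estimate the kernel by Lemma \ref{le:decay}, with $S=1$, $B=2$, $\mu=\lambda$ and $R=C_1\lambda$. The points concerned are at distance at least $1/2$ and $s/2$, respectively, from the support of $\psi$.

For $t>0$ let $\phi(t)=t^{-2-\kappa}\Psi(t^{-1/2})=\sum_j\psi_jt^{-2-\kappa-j}$. By \eqref{Psi},
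\begin{equation}\label{L1}
\int_0^\infty|\phi-q|\,dt=2\int_0^\infty s^{1+2\kappa}|\Psi-\psi|\,ds\le e^{-3\lambda}.
\end{equation}
For $\Re p>0$, $r>0$ and $b\notin\Z$, one has
\[
\int_r^\infty e^{-pt}t^{b-1}dt=\Gamma(b)p^{-b}-\sum_{k\ge0}\frac{(-p)^kr^{k+b}}{k!\,(k+b)} .
\]
Therefore $\int_0^\infty e^{-pt}\phi\,dt=\mathcal A(p)+p^\kappa\mathcal B(p)$, where
\[
\mathcal B(p)=\sum_j\psi_j\Gamma(-1-\kappa-j)p^{j+1},\qquad
\mathcal A(p)=\int_0^re^{-pt}\phi\,dt-\sum_{j,k}\frac{\psi_j(-p)^kr^{k-j-1-\kappa}}{k!\,(k-j-1-\kappa)} .
\]
In particular, $\mathcal A$ does not depend on $r$. We have $|\psi_j|\le\mathcal M(\varrho)\varrho^{-2j}$ and $|\Gamma(-1-\kappa-j)|\le C_\kappa/j!$. Taking $r=2\varrho^{-2}$, we see that both functions are entire and that, for every $\varrho>0$,
\[
|\mathcal B(p)|\le C_\kappa|p|\,\mathcal M(\varrho)e^{|p|/\varrho^2},\qquad
|\mathcal A(p)|\le C_\kappa\big(1+\varrho^{2+2\kappa}\mathcal M(\varrho)\big)e^{2|p|/\varrho^2}.
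\]
The choices $\varrho=K^{1/3}$ and $\varrho=1/C_1$ give \eqref{AB2} and \eqref{AB3}, the factors $C_\kappa$ being absorbed for large $\lambda$. Finally, \eqref{AB1} follows from \eqref{L1} on letting $p\to i\omega$.
\end{proof}

From now on, $\mathbb C^2$ carries the maximum norm.

\begin{lemma}\label{le:corr}
There are absolute constants $\Lambda\ge1$ and $0<c_*\le\delta$, with
\begin{equation}\label{gain}
\delta(\Lambda+2)\le1/12,
\end{equation}
for which the following holds. Let $\lambda\ge\lambda_0(\nu)$, and let $q=(q_1,q_2)$ be a pair of $\lambda$-admissible functions. Then there is $v$, linear in $q$ and with $\hat v\in C_c^\infty(\R\setminus\{0\})$, such that $Y=(v,D^\nu v)$ satisfies
\begin{align}
|Y(t)-q(t)|&\le\exp\big(-\lambda(2+c_*\sqrt{|t|})\big)&&(t\in\R,\ |t|\ge\delta),\label{Y1}\\
|Y(z)|&\le\exp\big(\lambda(\Lambda-c_*\sqrt{|z|})\big)&&(|\Im z|\le c_*).\label{Y2}
\end{align}
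\end{lemma}

\begin{proof}
For a large absolute constant $K$, set
\[
R=K\lambda,\quad\mu=K^{1/3}\lambda,\quad\delta=12(C_0+4)^2K^{-2/3},\quad\Lambda=(C_0+3)K^{1/3}.
\]
We fix $K\ge\max(2C_0,10e^3)$ so that \eqref{gain} holds. Let $\Phi(\omega)=\varphi_\mu(\omega/R)$ and $\Phi_0(\omega)=\varphi_\mu(K\omega/\lambda)$.

First take a scalar admissible $q$ and $\kappa=\pm\nu$. With $\mathcal A,\mathcal B$ from Lemma \ref{le:AB}, evaluated at $p=i\omega$, define
\[
\hat V=(\Phi-\Phi_0)\mathcal B,\qquad\hat W=p^\kappa\hat V .
\]
Then $\hat V=\Phi\mathcal B-\Phi_0\mathcal B$ and
\[
\hat W-\hat q=-\Phi\mathcal A+\Phi(\mathcal A+p^\kappa\mathcal B-\hat q)-(1-\Phi)\hat q-\Phi_0p^\kappa\mathcal B .
\]
In these two sums, every term other than $\Phi\mathcal A$ and $\Phi\mathcal B$ has $L^1$ norm at most $C\lambda^3e^{-3\lambda}$. This follows from \eqref{AB1}, \eqref{AB3} and $|\hat q(\omega)|\le2(10\lambda/|\omega|)^{\lfloor\lambda\rfloor}$. By \eqref{AB2} and Lemma \ref{le:decay} with $B=2$, the inverse transforms of $\Phi\mathcal A$ and $\Phi\mathcal B$ are bounded, for real $|t|\ge\delta$, by
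\[
eR\exp\Big((C_0+1)\mu-\mu\sqrt{K^{2/3}|t|/12}\Big)\le eRe^{-3\mu}.
\]
Consequently
\begin{equation}\label{VW1}
|V(t)|+|W(t)-q(t)|\le C\lambda^3e^{-3\lambda}\qquad(|t|\ge\delta).
\end{equation}
The function $\Phi-\Phi_0$ is supported in $\lambda/K\le|\omega|\le2R$. Lemma \ref{le:decay} applies to it with $B=2K^2$, both for $S=\mathcal B$ and for $S=p^\kappa\mathcal B$. With $c'=K^{-1/3}/\sqrt{12}$, we get
\begin{equation}\label{VW2}
|V(z)|+|W(z)|\le C\lambda^2\exp\big((C_0+2)\mu-c'\lambda\sqrt{|z|}\big)\qquad(|\Im z|\le1/(2K)).
\end{equation}

Let $(V_1,W_1)$ correspond to $q_1$ and $\kappa=-\nu$, and let $(V_2,W_2)$ correspond to $q_2$ and $\kappa=\nu$. Put $v=W_1+V_2$, so that $D^\nu v=V_1+W_2$. Choose $t_1\ge3$ with $c'\sqrt{t_1}\ge2(\Lambda+2)$, and set
\[
c_*=\min\big\{\delta,\ 1/(2K),\ c'/2,\ 1/(2\sqrt{t_1})\big\}.
\]
For large $\lambda$, \eqref{VW2} gives \eqref{Y2}, and it also gives \eqref{Y1} for $|t|\ge t_1$. For $\delta\le|t|\le t_1$, \eqref{Y1} follows from \eqref{VW1}.
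\end{proof}

\subsection{Proof of Theorem \ref{th:frac} in case (ii)}

We apply Lemma \ref{le:corr} at the scales $\tau_n=\tau_0N^{-n}$. The intervals on which the error grows occupy a fixed proportion of time at each scale, so we cannot discard them. Instead, we keep track of the size of the error through a weight $L_n(t)$.

\medskip\noindent\emph{Step 1: the weights.}
Let $X$ be a $1$-periodic Lipschitz function with values in $[-\Lambda-1,1]$, such that $X(s)=-\Lambda-1$ if $\dist(s,\Z)\le2\delta$ and $X(s)=1$ if $\dist(s,\Z)\ge3\delta$. By \eqref{gain}, its mean is at least $1/2$. So we can fix $\eta>0$ such that
\[
\eta(\Lambda+2)\le\frac12,\qquad2a:=\int_0^1\log(1+\eta X)\,ds>0 .
\]
For an integer $N\ge16$ and a constant $L_0$, define
\[
L_n(t)=L_0\prod_{k=0}^{n-1}\big(1+\eta X(t/\tau_k)\big).
\]
Each factor lies in $[1/2,2]$. We claim that
\begin{equation}\label{slow}
L_n(t)\le L_n(t')\Big(1+\vartheta\sqrt{|t-t'|/\tau_n}\Big),\qquad\vartheta=CN^{-1/2}.
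\end{equation}
Indeed, let $r=C'|t-t'|/(N\tau_n)$, where $C'$ is the Lipschitz constant of $\log(1+\eta X)$. Then
\[
\log\frac{L_n(t)}{L_n(t')}\le\sum_{i\ge0}\min(\log4,\ rN^{-i}).
\]
If $r\le1$, the ratio is at most $e^{2r}\le1+7\sqrt r$. If $r>1$, it is at most $4e^2r^{\log4/\log N}\le30\sqrt r$. This proves \eqref{slow}.

We fix $N$ so large that $\vartheta\le\eta c_*/16$ and $4/N<c_*$. We also require that, in a half-disc of radius $c_*$, the circular arc has harmonic measure at most $1/(4\Lambda+8)$ at all points within distance $4/N$ of the centre. The constants $\eta$, $a$ and $N$ are absolute.

\medskip\noindent\emph{Step 2: the set.}
Let
\[
E=\{t\in J:\ L_n(t)\ge L_0e^{an-b}\ \text{ for all }n\ge0\}.
\]
This set is compact. The ratio $L_n(t)/L_0$ depends only on $t/\tau_0$ modulo $1$. By the ergodic theorem for $s\mapsto Ns$ modulo $1$, we have $n^{-1}\log(L_n/L_0)\to2a$ almost everywhere. Hence we can fix $b>0$, independent of $L_0$ and of $\tau_0\le|J|$, such that $|J\setminus E|<\epsilon$.

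Next we fix $L_0$ with $\eta L_0e^{-b}\ge2\lambda_1$, where $\lambda_1\ge\max(2,\lambda_0(\nu))$ is a large constant specified below. We put $M=e^{L_0}$ and take $\tau_0\le L_0^{-2}$, so that $L_n\le\tau_n^{-1/2}$.

\medskip\noindent\emph{Step 3: the corrections.}
We construct $g_n$ with $\hat g_n\in C_c^\infty(\R\setminus\{0\})$ such that the entire functions $F_n=(\tau_n^{-\nu}g_n,\ D^\nu g_n-f_n)$ satisfy
\begin{equation}\label{ind2}
|F_n(z)|\le Me^{-L_n(t)}\qquad(t\in E,\ |z-t|\le4\tau_n).
\end{equation}
By Lemma \ref{le:trunc}, $g_0=0$ will do. Assume \eqref{ind2} and write $\tau=\tau_n$. For $j\in\Z$ let $\ell_j=L_n(j\tau)$, $\lambda_j=\max(1,\eta\ell_j)$ and
\[
\chi_j(t)=\Theta_{\lambda_j}(t/\tau-j-1)-\Theta_{\lambda_{j+1}}(t/\tau-j-2).
\]
These functions form a partition of unity, and $\chi_j$ is supported in $[(j+1)\tau,(j+3)\tau]$.

Call $j$ \emph{active} if some $t_j\in E$ satisfies $|t_j-(j+2)\tau|\le2\tau$. There are finitely many active indices, and all sums below run over them. For such $j$, \eqref{slow} shows that $\ell_j$ and $L_n(t_j)$ differ by a factor of at most $1+2\vartheta$. Thus
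\begin{equation}\label{lamj}
\lambda_j=\eta\ell_j\ge\lambda_1e^{an},\qquad\tfrac12\le\lambda_{j+1}/\lambda_j\le2 .
\end{equation}
By \eqref{ind2}, $|F_n|\le M_j:=Me^{-(1-2\vartheta)\ell_j}$ within distance $\tau$ of the support of $\chi_j$. So $\tau^k|F_n^{(k)}|\le M_j\lambda_j^k$ on this support for $k\le\lambda_j$. For the same $k$, \eqref{step} and \eqref{lamj} give $\tau^k|\chi_j^{(k)}|\le(9\lambda_j)^k$. Therefore
\[
q_j(s)=M_j^{-1}(\chi_jF_n)(\tau(j+s))
\]
is a pair of $\lambda_j$-admissible functions. Let $v_j$ and $Y_j$ be given by Lemma \ref{le:corr}, and define
\[
g_{n+1}(t)=g_n(t)-\tau^\nu\sum_jM_jv_j(t/\tau-j).
\]
Then
\[
\tilde F(z):=(\tau^{-\nu}g_{n+1},\ D^\nu g_{n+1}-f_n)(z)=F_n(z)-\sum_jM_jY_j(z/\tau-j).
\]
At real points $z$ within distance $\tau$ of $E$ the active $\chi_j$ add up to $1$, so that
\begin{equation}\label{real}
\tilde F(z)=\sum_jM_j(q_j-Y_j)(z/\tau-j).
\end{equation}

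\medskip\noindent\emph{Step 4: the new error.}
Fix $t\in E$ and write $L=L_n(t)$. For $|z-t|\le\tau$, let $d_j=|z/\tau-j|$. We first show that
\begin{equation}\label{sum}
\sum_jM_j\exp\big(-\lambda_j(m+c_*\sqrt{d_j})\big)\le CM\exp\big(-L-(m-\tfrac14)\eta L\big),\qquad m\in\{-\Lambda,2\},
\end{equation}
with $C$ absolute. Put $\xi=1+\eta(m-\frac14)\in[\frac12,2]$. Since $\vartheta\le\eta c_*/16$, we have
\[
1-2\vartheta+\eta m+\tfrac12\eta c_*\sqrt{d_j}\ \ge\ \xi\big(1+\vartheta+\vartheta\sqrt{d_j}\big).
\]
By \eqref{slow}, $\ell_j(1+\vartheta+\vartheta\sqrt{d_j})\ge L$. So the $j$th term in \eqref{sum} is at most $M\exp(-\xi L-\frac12c_*\sqrt{d_j})$, and \eqref{sum} follows.

By \eqref{ind2}, \eqref{Y2} and \eqref{sum},
\begin{equation}\label{bad}
|\tilde F(z)|\le CM\exp\big(-L+(\Lambda+\tfrac14)\eta L\big)\qquad(|z-t|\le c_*\tau).
\end{equation}
Suppose in addition that $\dist(t/\tau,\Z)\ge2\delta$. On the real diameter of this disc we then have $d_j\ge\delta$ for all $j$. So \eqref{real}, \eqref{Y1} and \eqref{sum} give $|\tilde F|\le CM\exp(-L-\frac74\eta L)$ on the diameter. We apply the two-constants theorem in each half-disc. By the choice of $N$,
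\begin{equation}\label{good}
|\tilde F(z)|\le CM\exp\big(-L-\tfrac32\eta L\big)\qquad(|z-t|\le4\tau_{n+1}).
\end{equation}

Recall that $L_{n+1}(t)=L+\eta LX(t/\tau)$. We use \eqref{good} when $\dist(t/\tau,\Z)\ge2\delta$, and \eqref{bad} otherwise. In both cases, for $|z-t|\le4\tau_{n+1}$,
\[
|F_{n+1}(z)|\le N|\tilde F(z)|+|f_{n+1}(z)-f_n(z)|\le\big(CNMe^{-\eta L/2}+1\big)e^{-L_{n+1}(t)} .
\]
Here we used Lemma \ref{le:trunc} and $L_{n+1}\le\tau_{n+1}^{-1/2}$. Since $\eta L\ge2\lambda_1$ and $M\ge2$, the bracket is at most $M$ provided $CNe^{-\lambda_1}\le1/2$. This is our condition on $\lambda_1$, and it closes the induction.

\medskip\noindent\emph{Step 5: convergence.}
We have $2\vartheta+\eta\Lambda\le1/2$, and $\ell_j\ge2e^{an}$ by \eqref{lamj}. So \eqref{Y2} gives
\[
|g_{n+1}(z)-g_n(z)|\le CM\tau_n^\nu\exp(-e^{an})\qquad(|\Im z|\le c_*\tau_n).
\]
Now $e^{an}=(\tau_0/\tau_n)^\beta$ with $\beta=a/\log N$. Cauchy's estimates and \eqref{elem} yield
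\[
\|(g_{n+1}-g_n)^{(k)}\|_\infty\le M\tau_n^\nu C^{k+1}\tau_0^{-k}(k!)^{\sigma_*},\qquad\sigma_*:=1+\frac{\log N}a .
\]
The constant $M$ does not depend on $\tau_0$. Hence $\mathcal Rf=\lim g_n$ satisfies \eqref{R2}. Since $L_n\to\infty$ on $E$, \eqref{ind2} gives \eqref{R1}.\qed

\section{A unique continuation result at Gevrey order three}\label{s3}

From here on $\nu$ is given by \eqref{nu}. A solution of $Pu=0$ is called \emph{regular} if it is smooth on $(0,1]\times(0,T)$ and all the functions $\partial_t^ku$ and $x^\alpha\partial_x\partial_t^ku$ are continuous on $[0,1]\times(0,T)$. We shall see in Section \ref{s4} that smooth compactly supported controls produce regular solutions. No condition at $x=1$ is needed in the next theorem.

\begin{theorem}\label{th:uc}
Let $u$ be a regular solution, and put $g=u(0,\cdot)$ and $h=(x^\alpha u_x)(0,\cdot)$. Suppose that $g\in G^3$ near some $t_0\in(0,T)$, and that $g$ and $h$ vanish to infinite order at $t_0$. Then $u(\cdot,t_0)\equiv0$. The vanishing hypothesis holds, in particular, if $t_0$ is an accumulation point of times at which \eqref{cd} is satisfied.
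\end{theorem}

\begin{proof}
The last assertion follows from Taylor's formula. In the variable $y=x^{2-\alpha}/(2-\alpha)^2\in(0,y_1)$, where $y_1=(2-\alpha)^{-2}$, the equation becomes
\begin{equation}\label{eqy}
u_t=yu_{yy}+(1-\nu)u_y=y^\nu(y^{1-\nu}u_y)_y,
\end{equation}
and $x^\alpha u_x$ is a constant multiple of $y^{1-\nu}u_y$. The Dirichlet heat kernel of \eqref{eqy} on the half-line, with respect to the measure $\xi^{-\nu}d\xi$, is (see \cite{Fe})
\[
\mathcal K(s,y,\xi)=\frac{(y\xi)^\nu}{s^{1+\nu}}\,e^{-(y+\xi)/s}\sum_{n\ge0}\frac{(y\xi/s^2)^n}{n!\,\Gamma(n+1+\nu)} .
\]
Fix a small $s_0>0$. Green's formula on $(0,y_1)\times(t_0-s_0,t_0)$ gives $u(y,t_0)=y^\nu W(y)$ with $W=W_1+W_2$, where
\begin{align*}
W_1(y)&=\frac1{\Gamma(\nu)}\int_0^{s_0}g(t_0-s)\,s^{-1-\nu}e^{-y/s}\,ds,\\
y^\nu W_2(y)&=\int_0^{y_1}\mathcal K(s_0,y,\xi)\,u(\xi,t_0-s_0)\,\xi^{-\nu}d\xi
+y_1^{1-\nu}\int_0^{s_0}\big[\mathcal Ku_\xi-u\mathcal K_\xi\big]_{\xi=y_1}ds .
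\end{align*}
In the last integral, $\mathcal K$ is evaluated at time $s$ and $u$ at time $t_0-s$.

The function $y^{-\nu}\mathcal K$ is entire in $y$, and the series in its definition is bounded by $C\exp(2\sqrt{|y|\xi}/s)$. For $\xi=y_1$ and $|y|\le y_1/9$, both $y^{-\nu}\mathcal K$ and $y^{-\nu}\mathcal K_\xi$ are therefore $O(e^{-c/s})$. It follows that $W_2$ is holomorphic for $|y|<y_1/9$.

Since $g\in G^3$ is flat at $t_0$, Taylor's formula gives
\[
|g(t_0-s)|\le\inf_kC^{k+1}(k!)^2s^k\le Ce^{-c/\sqrt s}.
\]
Hence $W_1$ is holomorphic for $\Re y>0$, and $|W_1^{(k)}|\le C^{k+1}\Gamma(2k+2\nu)$ for $\Re y\ge0$. On the half-disc $\Omega=\{\Re y\ge0,\ |y|\le y_1/10\}$ we thus have
\begin{equation}\label{W}
|W^{(k)}(y)|\le C^{k+1}(k!)^2 .
\end{equation}

By \eqref{eqy}, $\partial_t^ku(y,t_0)=y^\nu\mathcal D^kW(y)$, where $\mathcal D=y\partial_y^2+(1+\nu)\partial_y$. So $h^{(k)}(t_0)$ is a nonzero multiple of
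\[
\mathcal D^kW(0)=(1+\nu)\cdots(k+\nu)\,W^{(k)}(0).
\]
All derivatives of $W$ therefore vanish at $0$. By \eqref{W} and Taylor's formula, $|W(y)|\le Ce^{-c/|y|}$ on $\Omega$. This means that $W(1/\zeta)$ is holomorphic and $O(e^{-c|\zeta|})$ in a right half-plane. Such a function is zero, by the classical uniqueness theorem of Watson (a form of the Phragm\'en--Lindel\"of principle). So $u(\cdot,t_0)$ vanishes near $x=0$. It is real analytic on $(0,1)$, where the equation is parabolic with analytic coefficients, and hence it vanishes identically.
\end{proof}

\section{From fractional derivatives to the failure of unique continuation}\label{s4}

\subsection{The conormal derivative of the solution of \eqref{pb}}

Let $A\phi=(x^\alpha\phi')'$ be the operator in $L^2(0,1)$ with Dirichlet conditions at both ends, as in \cite[Section 2]{CTY}. It is self-adjoint and negative definite, with compact resolvent. The map $\phi\mapsto(\phi,x^\alpha\phi')$ is bounded from $D(A)$ to $C([0,1])^2$. For $u_0\in L^2(0,1)$ and $g\in C_c^\infty(0,T)$, the lifting used in \cite[Section 4.1]{CTY} gives the solution of \eqref{pb} as $u=e^{tA}u_0+w_g$, where
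\[
w_g(t)=g(t)\phi_0-\int_0^\infty g'(t-s)\,e^{sA}\phi_0\,ds,\qquad\phi_0(x)=1-x^{1-\alpha}.
\]
The integral is a smooth function of $t\in\R$ with values in $D(A)$, and it decays exponentially as $t\to\infty$. Thus $u$ is regular. For real $g$, the maximum principle gives $|w_g|\le\|g\|_\infty$.

\begin{lemma}\label{le:DN}
There are $c_\alpha>0$ and a linear operator $\mathcal T$ such that, for all $g\in C_c^\infty(0,T)$,
\[
(x^\alpha\partial_xw_g)(0,\cdot)=-c_\alpha(D^\nu g+\mathcal Tg),\qquad\|\mathcal Tg\|_{\mathcal F}\le C\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
The Fourier transform of $w_g$ in time is $\hat g(\omega)U(x)$, where $(x^\alpha U')'=pU$, $U(0)=1$, $U(1)=0$ and $p=i\omega$. In the variable $y$ of \eqref{eqy}, and with $z_1=2\sqrt p/(2-\alpha)$,
\[
U=\Gamma(1-\nu)(py)^{\nu/2}\Big[I_{-\nu}(2\sqrt{py})-\frac{I_{-\nu}(z_1)}{I_\nu(z_1)}I_\nu(2\sqrt{py})\Big].
\]
The power series of the modified Bessel functions give
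\[
(x^\alpha U')(0)=-c_\alpha\,p^\nu\frac{I_{-\nu}(z_1)}{I_\nu(z_1)},\qquad c_\alpha=\frac{(1-\alpha)\Gamma(1-\nu)}{(2-\alpha)^{2\nu}\Gamma(1+\nu)} .
\]
Since $I_{-\nu}-I_\nu=\frac2\pi\sin(\pi\nu)K_\nu$, the symbol of $\mathcal T$ is $\frac2\pi\sin(\pi\nu)\,p^\nu K_\nu(z_1)/I_\nu(z_1)$. It is locally bounded. As $2\Re z_1\ge\sqrt{2|\omega|}$, the standard asymptotics show that it is $O(e^{-\sqrt{|\omega|}})$. It remains to note that $|\hat g|\le T\|g\|_\infty$.
\end{proof}

\subsection{Small controls that cancel the Cauchy data}

\begin{theorem}\label{th:main}
Let $0\le\alpha<1$, $T>0$, $\epsilon>0$ and $0\le\gamma<\nu$. Suppose that (i) $\sigma>3$, or (ii) $\sigma=\sigma_*$. Then there is a compact set $E\subset(0,T)$ with the following property. For every real $u_0\in L^2(0,1)$ there is a real $g\in G^\sigma$, compactly supported in $(0,T)$, such that the solution of \eqref{pb} satisfies
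\[
u(0,t)=(x^\alpha u_x)(0,t)=0\qquad\text{for all }t\in E
\]
and
\begin{equation}\label{small}
\|g\|_{C^\gamma([0,T])}+\sup_Q|u-e^{tA}u_0|\le\epsilon\|u_0\|_{L^2(0,1)} .
\end{equation}
In case (i), $E$ is a Cantor set of positive Hausdorff dimension. In case (ii), $|E|>T-\epsilon$.
\end{theorem}

\begin{proof}
Choose a compact interval $J\subset(0,T)$ of positive length, with $|J|>T-\epsilon/2$. Choose real functions $\zeta_1,\zeta\in G^2$, compactly supported in $(0,T)$, such that $\zeta_1=1$ on $J$ and $\zeta=1$ near the support of $\zeta_1$. Let $E$ and $\mathcal R$ be given by Theorem \ref{th:frac}, with $\epsilon/2$ in place of $\epsilon$ and with $\tau_0$ to be chosen. The constants below do not depend on $\tau_0$.

If $\phi$ is holomorphic and bounded by $1$ on a fixed complex neighbourhood of the support of $\zeta_1$, then $|\widehat{\zeta_1\phi}(\omega)|\le Ce^{-c\sqrt{|\omega|}}$, and so $\|\zeta_1\phi\|_{\mathcal F}\le C$. We use this twice. First, by the analyticity of the semigroup, the function
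\[
f^0(t)=c_\alpha^{-1}\zeta_1(t)\,(x^\alpha\partial_xe^{tA}u_0)(0)
\]
satisfies $\|f^0\|_{\mathcal F}\le C\|u_0\|_{L^2}$. Second, let $v$ be smooth with bounded derivatives. By \eqref{Dnu}, $D^\nu((1-\zeta)v)$ is holomorphic and bounded by $C\|v\|_\infty$ near the support of $\zeta_1$. In view of Lemma \ref{le:DN}, the operator
\[
\mathcal Sv=\zeta_1D^\nu((1-\zeta)v)-\mathcal T(\zeta v)
\]
therefore satisfies $\|\mathcal Sv\|_{\mathcal F}\le C\|v\|_\infty$. On $J$ we have $(D^\nu+\mathcal T)(\zeta v)=D^\nu v-\mathcal Sv$.

By \eqref{R2}, the norm of $\mathcal{SR}$ on $\mathcal F$ is at most $C\tau_0^\nu$, which is less than $1/2$ for small $\tau_0$. Define
\[
f=(I-\mathcal{SR})^{-1}f^0,\qquad g=\zeta\,\mathcal Rf .
\]
By \eqref{R1}, on $E$ we have $g=0$ and $(D^\nu+\mathcal T)g=f-\mathcal{SR}f=f^0$. Lemma \ref{le:DN} then shows that the conormal derivatives of $e^{tA}u_0$ and $w_g$ cancel on $E$. Since $u_0$ and the equation are real, we may replace $g$ by its real part.

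Finally, interpolating between the cases $k=0$ and $k=1$ of \eqref{R2}, we get $\|g\|_{C^\gamma}\le C\tau_0^{\nu-\gamma}\|u_0\|_{L^2}$. As $|w_g|\le\|g\|_\infty$, \eqref{small} holds for small $\tau_0$.
\end{proof}

\begin{corollary}\label{cor}
Let $0\le\alpha<1$ and $\sigma\ge1$. Consider the following property: every regular solution with $u(0,\cdot)\in G^\sigma$ is identically zero at each accumulation point in $(0,T)$ of the times where \eqref{cd} holds. This property is true if and only if $\sigma\le3$. Moreover, if $u_0\ne0$ and $\epsilon$ is small enough in terms of $u_0$, the solutions in Theorem \ref{th:main} satisfy $u(\cdot,t)\neq0$ for every $t\in[0,T]$.
\end{corollary}

\begin{proof}
For $\sigma\le3$ the property is Theorem \ref{th:uc}. By \eqref{small},
\[
\|u(t)\|_{L^2}\ge\|e^{TA}u_0\|_{L^2}-\epsilon\|u_0\|_{L^2}\qquad(0\le t\le T).
\]
The right-hand side is positive for small $\epsilon$, because $e^{TA}$ is injective. Every point of a Cantor set is an accumulation point, so the property fails for $\sigma>3$.
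\end{proof}

\begin{remark}
At every non-isolated point $t$ of $E$, all time derivatives of the Cauchy data vanish. Repeated integration of $(x^\alpha u_x)_x=u_t$ then gives $u(x,t)=O(x^k)$ for every $k$. So even vanishing to infinite order at $x=0$, outside a set of times of arbitrarily small measure, does not force a solution with Gevrey boundary data to vanish at any time.
\end{remark}

\begin{remark}
Theorem \ref{th:main} is false for $\nu<\gamma\le1$. In that range, \eqref{Dnu} and Lemma \ref{le:DN} bound the conormal derivative of $w_g$ by $C\|g\|_{C^\gamma}$. If $u_0$ is an eigenfunction of $A$, the conormal derivative of $e^{tA}u_0$ stays away from zero on $[0,T]$. A control that is small in $C^\gamma$ then cannot cancel it at any time.
\end{remark}

\end{document}
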